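# Off-Dynamics Imitation via Distribution Testing: Nearly Matching Episode Bounds at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in a source domain can be moved to a target domain with different dynamics by imitating the states it visits. The DARAIL method of Guo et al. does this with importance-weighted source rollouts. Its error bound depends on the weight bound $W$ but not on the number of states. We determine what this transfer step costs when the reward and the exact weights are known and a known class of $2^L$ policies contains a perfect imitator. With $S$ states per step, three actions, horizon $\Theta(\log S)$ and no target data, the number of source episodes necessary and sufficient for a small constant loss is

$$\widetilde\Theta\big((WS)^{2/3}L^{1/3}+W\sqrt{SL}\big)$$

for all $W\ge2$ and $2\le L\le S/\mathrm{polylog}\,S$. The lower bound holds for every adaptive learner. For constant $W\ge2$ and $L$ at least the horizon, target access does not help: the total number of episodes is $\widetilde\Theta(S^{2/3}L^{1/3})$. Hence no algorithm has a state-free guarantee of the DARAIL form, although sublinearly many episodes can suffice.

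## 1 Introduction

Reinforcement learning (RL) is often carried out in a simulator, because interaction with the real system is expensive or unsafe. When the two domains differ only in their transition probabilities, the problem is called *off-dynamics RL*. DARC [2] trains in the source with the logarithm of the transition ratio added to the reward. DARAIL [1] then treats the DARC policy as an expert and seeks a target policy that visits the same state pairs.

The analysis in [1] assumes that the transition ratio is at most $W$. For a discriminator class of constant size, its estimation error from $m$ source episodes is $O(W/\sqrt m)$. This suggests that transfer is cheap in arbitrarily large state spaces, provided that the weights are accurate and the expert can be imitated.

In this paper we grant both premises exactly and ask how many episodes the best algorithm needs. The answer is governed by the problem of testing whether two distributions are equal.

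**Our contributions** are as follows. The lower bounds use three actions and horizon $O(\log S)$, and concern constant accuracy.

- We prove a lower bound for learners that interact adaptively with both domains and may output any policy (Theorem 4.1). Without target data it applies even to two candidate policies, one of which is optimal in the target and reproduces the DARC trajectory law exactly. With target data it requires $L$ to be at least the horizon.
- We give an algorithm that uses the one-step weights of DARAIL but rolls in with the expert. Together with a second lower bound, this determines the source-only cost in $S$, $W$ and $L$ simultaneously, up to logarithmic factors.
- We determine the value of a small target budget, in the range given in Corollary 4.4. It saves at most logarithmic factors when $W\le\sqrt{S/L}$, and it caps the source cost at $\widetilde\Theta(S)$ for larger $W$.

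## 2 Backgrounds

**Off-dynamics reinforcement learning.** The two domains share state layers $\mathcal S_0,\dots,\mathcal S_H$, each of size at most $S$. They also share $A$ actions, an initial distribution, and a known reward $r(s,s')\ge0$ whose sum along every path is at most 1. Their kernels $p_{\rm src}$ and $p_{\rm trg}$ are unknown. We write $J_{\rm src}$ and $J_{\rm trg}$ for expected returns.

**Assumption 1 (exact bounded weights).** The learner is given a function $\rho$ with values in $[0,W]$ such that $p_{\rm trg}(s'|s,a)=\rho(s,a,s')\,p_{\rm src}(s'|s,a)$ for all $s,a,s'$.

The *DARC objective* is the expected source sum of $r+\log\rho$ plus the policy entropy.

**Imitation learning from observation.** The learner is also given a Markov expert $\pi_E$ and a class $\Pi$ of at most $2^L$ Markov policies.

**Assumption 2 (zero approximation error).** There is $\zeta^*\in\Pi$ such that, for every $t$, the law of $(s_t,s_{t+1})$ under $\zeta^*$ in the target equals its law under $\pi_E$ in the source.

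An *instance* is a problem satisfying both assumptions. An *$(m,n)$-learner* runs at most $m$ source episodes and $n$ target episodes, each from the initial distribution. It chooses their order and all actions adaptively. It then outputs a policy $\hat\zeta$, which may be randomized, history dependent and outside $\Pi$. Its *loss* is

$$J_{\rm src}(\pi_E)-J_{\rm trg}(\hat\zeta).$$

This is the imitation error of [1]. Since $J_{\rm src}(\pi_E)=J_{\rm trg}(\zeta^*)$, a lower bound on the loss is also a lower bound on target suboptimality.

## 3 Off-Dynamics Imitation via Testing and Source Rewards

We first describe the two algorithms that the lower bounds will match.

### 3.1 Imitation via Closeness Testing

A one-step weight corrects one transition. We therefore let the expert reach step $t$ and check a single step of each candidate policy. The *mark* of a transition $(s,s')$ is the pair consisting of $s'$ and a Bernoulli variable with mean $r(s,s')$.

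**Algorithm 1.** For each $t=0,\dots,H-1$:

1. Run $\pi_E$ in the source and record marks of $(s_t,s_{t+1})$.
2. Run *probes* in the source: follow $\pi_E$ to $s_t$, then take a uniform action $a_t$.
3. For each $\zeta\in\Pi$, keep each probe with probability $\zeta(a_t|s_t)\rho(s_t,a_t,s_{t+1})/W$. Test whether the kept marks have the same law as the expert's marks.

Output any policy that passes all $H$ tests.

### 3.2 Imitation with Source Rewards

With about $S$ expert episodes, source rewards give a value estimate that can serve as the only discriminator. The following procedure combines this estimate with forward training [4, 8] and with the use of the expert's value as in [9].

**Algorithm 2.**

1. From one batch of expert episodes, find the set $\mathcal K$ of frequently visited nonterminal states.
2. Let $V(s)$ be the expected reward that the expert collects in the source from $s$ until it first reaches a state outside $\mathcal K$. From a second batch, compute its empirical estimate $\hat V$. Set $V=\hat V=0$ outside $\mathcal K$.
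3. For $t=0,\dots,H-1$, follow the rules already chosen in the target and then take a uniform action. Choose the step-$t$ rule from $\Pi$ that maximizes the empirical mean of $A\,\zeta(a_t|s_t)\,(r(s_t,s_{t+1})+\hat V(s_{t+1}))$.

## 4 Theoretical Analysis

Let $H_S=36\lceil2\log_2S\rceil+1$, and let $S_0$ be a sufficiently large absolute constant. Proofs are in the appendices.

**Theorem 4.1 (main lower bound).** Let $S\ge S_0$, $W\ge2$, $L\ge1$, $A=3$ and $H=H_S$. Assume that either (i) $n=0$ or (ii) $L\ge H$. If

$$m+n+L\le\frac{S}{\log^{30}S}\qquad\text{and}\qquad\Big(n+\frac mW\Big)^2(m+n)\le\frac{S^2L}{\log^{30}S},\tag{1}$$

then every $(m,n)$-learner has expected loss at least $10^{-4}$ on some instance.

In that instance, $\pi_E$ maximizes the DARC objective and $\zeta^*$ reproduces the law of its whole state trajectory. The policy $\zeta^*$ is target-optimal among all policies in case (i), and within $\Pi$ in case (ii).

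**Theorem 4.2 (large weights).** Let $A=3$, $H\ge2$, $2\le L\le S/4$ and $W\ge\sqrt{S/L}$. If $m\le10^{-3}W\sqrt{SL}$ and $n\le10^{-3}L$, then every $(m,n)$-learner has expected loss at least $10^{-2}$ on some instance.

**Theorem 4.3 (upper bounds).** Let $\epsilon,\delta\in(0,1)$ and $\Lambda=\ln(4H|\Pi|/\delta)$. On every instance, each of the following has loss at most $\epsilon$ with probability at least $1-\delta$.

(a) Algorithm 1, with $n=0$ and
$$m=O\big(H^{7/3}\epsilon^{-4/3}(AWS)^{2/3}\Lambda^{1/3}+H^3\epsilon^{-2}AW(\sqrt{S\Lambda}+\Lambda)\big).$$

(b) Algorithm 2, with $m=O(H^3\epsilon^{-3}S\ln(2SH/\delta))$ and $n=O(H^3\epsilon^{-2}A\Lambda)$.

Let $m^*(n)$ be the least $m$ for which some $(m,n)$-learner has expected loss below $10^{-4}$ on every instance. The notation $\widetilde\Theta$ hides powers of $\log S$ only.

**Corollary 4.4.** Let $S\ge S_0$, $W\ge2$, $2\le L\le S/\log^{31}S$, $A=3$ and $H=H_S$.

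1. We have $m^*(0)=\widetilde\Theta\big((WS)^{2/3}L^{1/3}+W\sqrt{SL}\big)$.
2. Put $\bar W=\min\{W,\sqrt{S/L}\}$ and $m_0=(\bar WS)^{2/3}L^{1/3}$. If $L\ge H$ and $L\log^4S\le n\le m_0/(\bar W\log^{31}S)$, then $m^*(n)=\widetilde\Theta(m_0)$.
3. If $W$ is a constant and $L\ge H$, the least sufficient total $m+n$ is $\widetilde\Theta(S^{2/3}L^{1/3})$.

**Remark 4.5.** Lower bounds for distribution testing do not directly give Theorem 4.1, because a learner has three options that a tester lacks. It can try a policy in the target and read the reward. It can deviate once in the source and let the expert finish. It can also prefer actions that lead to states seen in rewarding demonstrations.

The construction closes each of these routes. The mean reward is constant on short deviations, which are all that survive in the source. In case (ii) it is also constant on long deviations, which are all that reach a reward in the target. Moment matching makes coincidences between one deviating episode and the demonstrations exactly uninformative. Information then requires two deviating episodes to be linked by coincidences, and decoy states dilute that signal.

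### 4.1 Comparison with the Analysis of DARAIL

Theorem 4.1 of [1] bounds the imitation error by optimization, approximation and estimation terms. Its proof identifies the target law of $(s_t,s_{t+1})$ under $\zeta$ with the source law under $\zeta$ multiplied by $\rho$. This identity fails in general, because $\rho$ does not correct the law of $s_t$.

Our Theorem 4.1(i) shows that no other use of source rollouts restores the bound. Take $W=2$, $|\Pi|=2$ and the discriminators $\{r,-r\}$. DARC is solved exactly, its source trajectories are target-optimal, and the population approximation error is zero. The estimation term of [1] is $O(m^{-1/2})$. Yet every learner has constant worst-case loss up to $m=S^{2/3}/\log^{10}S$.

One could instead evaluate every candidate on its own target rollouts, at a cost proportional to $|\Pi|$. Case (ii) shows that this cost cannot be reduced to a polynomial in $L$, $H$ and $W$.

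## 5 Related Work

**Off-dynamics RL.** Qu et al. [5] show that under a shift bounded in total variation, source data does not reduce the worst-case tabular target cost. Wu et al. [6] give upper and lower bounds for tabular hybrid RL with a known bias bound. These results do not assume known weights or a perfect imitator in a small class. Our lower bounds hold after both are granted.

**Imitation learning.** The closest work is that of Sun et al. [4]. Their algorithm imitates from observations with state-free sample complexity when the discriminator class has small inherent Bellman error. They also give an example in which empirical total variation is uninformative on a large state space. Viano et al. [7] show that reward realizability alone is insufficient for imitation. Our bounds hold against all algorithms with a known reward, a realizable policy class and an executable expert. To our knowledge they are the first to determine the exponents in this setting.

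**Lower bound techniques.** Algorithm 1 uses the tester of Diakonikolas et al. [3]. Heavy decoy elements come from lower bounds for closeness testing [10, 11], and independent hidden blocks from Paninski [12]. Choosing between simulators from independent samples is studied in [15]. Moment matching is standard in property estimation [10, 13], and our interpolation on sparse nodes is in the spirit of Špalek [14]. Hidden combination locks appear in policy learning [16, 17], and state-dependent lower bounds in offline RL [18]. The new ingredients here are a lock that resists both domains at once and an analysis of adaptive trajectories beyond the birthday bound.

## 6 Conclusion

Exact bounded weights and a perfect imitator do not make transfer independent of the size of the state space. At constant accuracy and logarithmic horizon, the source-only cost is that of closeness testing when one of the two distributions is $W$ times more expensive to sample. Appendix D lists what remains open.

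## A Proof of Theorem 4.1

Put $k=\lceil2\log_2S\rceil$, $T=36k$ and $N=n+m/W$, so that $H=T+1$. Every $o(1)$ tends to zero as $S\to\infty$, uniformly in the other parameters.

### A.1 Moment Matching

**Lemma A.1.** There are positive integers $q_1,\dots,q_k$ and numbers $\beta_1,\dots,\beta_k\in[-1,1]$ such that, with $U=\sum_iq_ii^4$ and $u_i=q_ii^4/U$,

$$U\le5k^5,\qquad\gamma:=\sum_iu_i\beta_i\ge\frac15,\qquad\sum_iu_i\beta_i\,i^{4d}=0\quad(1\le d\le k-1).\tag{2}$$

*Proof.* Let $\alpha_i=\prod_{j\in[k]\setminus\{i\}}j^4/(j^4-i^4)$. Lagrange interpolation at 0 gives $\sum_i\alpha_i=1$ and $\sum_i\alpha_ii^{4d}=0$ for $1\le d\le k-1$. Moreover,

$$|\alpha_i|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\prod_{j\ne i}\frac{j^2}{j^2+i^2}\le\frac{2(k!)^2}{(k-i)!\,(k+i)!}\,2^{1-i}\le2^{2-i}.$$

Hence $\sum_i|\alpha_i|\le4$. Take $q_i=\lceil k^5|\alpha_i|/i^4\rceil$ and $\beta_i=k^5\alpha_i/(q_ii^4)$. Then $U\le4k^5+\sum_ii^4\le5k^5$ and $u_i\beta_i=k^5\alpha_i/U$. ∎

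### A.2 Two Label Chains

A *label chain* is a Markov chain on layers $0,\dots,T$, followed by an *output* in $\{\pm1\}$. Step $t$ leads from layer $t-1$ to layer $t$ and is driven by an *error bit* $e_t$. Write $|e|=\sum_te_t$. Each label owns a set of *slots*, whose size depends on an integer $Q$ fixed below.

In both chains, with probability $1/2$ the label is *decoy* throughout and the output is a fair coin. The decoy label owns $k$ slots. We describe the non-decoy half. The probability of output $+1$, decoys included, will depend only on $|e|$ and is denoted $\chi(|e|)$.

**Chain I, for case (i).** The label contains a time $\tau$, drawn uniformly from $[T]$ and never changed, and a status that starts as *waiting*. At step $\tau$ the status becomes

- *type $i$* with probability $u_i(1-e_\tau\beta_i)$, for $i\in[k]$;
- *dead* with probability $e_\tau\gamma$.

A type never changes. A dead label counts later errors, capped at $k$. The output is $-1$ if the label is dead with count $k$, and $+1$ otherwise. A label of type $i$ owns $Qq_i$ slots, and every other non-decoy label owns $Q$.

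Output $-1$ requires $\tau$ to be an error followed by at least $k$ more errors. Therefore

$$\chi(l)=\frac34-\frac{\gamma\,(l-k)_+}{2T}.$$

**Chain II, for case (ii).** The label is $(i,\tau,b,c,f)$ and owns $Qq_i$ slots. Initially the type $i$ has law $u$, and $(\tau,b,c,f)$ is independent of $i$ and uniform on $[T]\times\{\pm1\}\times\mathbb Z_{3k}\times\{\pm1\}$. Let $\psi(c)$ equal $0$, $1$ and $-1$ on $[0,k)$, $[k,2k)$ and $[2k,3k)$ respectively. Step $t$ makes the following changes, in order.

1. If $t=\tau$, redraw $b$ with mean $-e_t\beta_if\psi(c)$.
2. If $e_t=1$, increase $c$ by one modulo $3k$. If this makes $c=0$, set $f=+1$.

The output is the final $b$.

After $l$ errors, $c$ is uniform. Given $c$, the sign $f$ is $+1$ if $c<l$ and is uniform otherwise. Thus

$$\varphi(l):=\mathbb E[f\psi(c)]=\frac{(k-|l-2k|)_+}{3k},\qquad\chi(l)=\frac12-\frac{\gamma}{4T}\sum_{l'<l}\varphi(l').$$

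The function $\varphi$ vanishes outside $(k,3k)$ and sums to $k/3$.

Put $\Delta=1/2160$. In both chains,

$$\chi\text{ is nonincreasing},\qquad\chi(k)=\chi(0),\qquad\chi(3k)\le\chi(0)-\Delta.\tag{3}$$

In Chain II, $\chi$ is also constant on $[3k,T]$. In both chains the total number of slots is $R=O(k^7Q)$.

### A.3 The Instances

There are $G$ *contexts*, each with a hidden *key* $\theta_g$.

- In case (i), $G=\lfloor L\rfloor$ and $\theta_g\in\{0^T,1^T\}$.
- In case (ii), $G=\lfloor L/T\rfloor$ and $\theta_g\in\{0,1\}^T$.

In both cases $L/(2T)\le G\le L$. Define

$$X=m+n+G,\qquad\bar m=kX/G,\qquad\bar N=kN/G,\qquad M=\lceil k^4\bar m\rceil.$$

Each context has $M$ *blocks* in each layer $0,\dots,T$. Each block has a hidden bijection from the $R$ slots to $R$ visible *positions*. Under our prior, all keys and bijections are independent and uniform.

A live state in layer $t$ consists of a context, a block, a position and a *slip count* in $\{0,\dots,t\}$. Through the bijection, the state determines a label. There is also an absorbing crash state. Each layer therefore has at most $C_0k^{13}XQ$ states, for an absolute constant $C_0$. Set $Q=\lfloor S/(C_0k^{13}X)\rfloor$. By (1), $Q\ge1$ and $Q=\Omega(S/(k^{13}X))$.

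An episode starts in a uniform context with slip count zero, and its context never changes. Its label follows the label chain. At each layer it enters an independent uniform block and a uniform slot of its current label.

The actions are $\star$, $0$ and $1$. Step $t\le T$ is an error exactly when the action is $1-\theta_{g,t}$. Crashes and slips use fresh coins as follows, and each slip increases the count by one.

| Action | Source | Target | $\rho$ |
|---|---|---|---|
| $\star$ | slip w.p. $1/2$ | slip w.p. $7/8$ | $7/4$ on a slip, otherwise $1/4$ |
| $0$ or $1$ | crash w.p. $1-1/W$; otherwise slip w.p. $1/2$ | slip w.p. $1/2$ | $0$ on a crash, otherwise $W$ |

A live episode *passes the gate* if its final slip count is at most $5T/8$. In that case step $T+1$ leads to a terminal state showing the output. Otherwise it leads to the crash state. At this step and at the crash state, actions have no effect and $\rho=1$. The reward is 1 on reaching output $+1$ and is 0 elsewhere.

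The expert plays $\star$ wherever actions have an effect, and plays uniformly elsewhere. The class $\Pi$ has one policy for each choice of keys, which plays $\theta_{g,t}$ at step $t$ in context $g$. The objects $r$, $\rho$, $\pi_E$ and $\Pi$ are the same in all instances.

We check the properties stated in the theorem.

- The true-key policy $\zeta^*$ has, in the target, the same state kernel as the expert has in the source.
- Taking action 0 or 1 at a live step $t\le T$ with positive probability makes the DARC objective $-\infty$. So $\pi_E$ maximizes it.
- All policies in $\Pi$ have the same slip law, so $\zeta^*$ is best in $\Pi$ by (3).
- In case (i), $\zeta^*$ minimizes every slip probability and obtains output $+1$ in every non-decoy episode. Coupling the slip coins shows that it is optimal among all policies.

Finally, Hoeffding's inequality gives

$$J_{\rm src}(\pi_E)\ge\chi(0)-\exp(-T/32).\tag{4}$$

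### A.4 The Collision Graph

Fix a learner and a context $g$. After training, run its output policy for one more target episode, started in context $g$. Call this the *deployed* episode.

Index the training episodes in each domain by order of use, and draw their randomness in advance. Let $\omega$ consist of:

- the contexts, blocks and slip randomness of all episodes;
- the survival coins of each source episode, used in order at its non-$\star$ actions;
- the learner's random seed;
- all keys, bijections and label and slot randomness outside context $g$.

A training episode is *active* if it is a target episode or if its first survival coin succeeds. An inactive episode crashes at its first non-$\star$ action, so its label never receives an error. Activity is determined by $\omega$, and the learner cannot influence it.

Form the bipartite graph that joins each episode of context $g$ to its $T+1$ blocks. Write $|C|$ for the number of episodes in a component $C$. Call $\omega$ *good* if:

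- context $g$ has at most $\bar m$ training episodes, of which at most $\bar N$ are active;
- every component is a tree with $|C|\le k$;
- the deployed episode shares no block with another episode.

Let $\eta_h=(8k)^h/Q$. Let $\Sigma$ be the sum of $\eta_{|C|}^2$ over components with at least two active episodes.

**Lemma A.2.** We have $\Pr(\omega\text{ is good})=1-o(1)$ and $\mathbb E[\Sigma\,\mathbf 1_{\rm good}]=o(1)$.

*Proof.* The first condition fails with probability at most $2/k$, by Markov's inequality. Condition on contexts and survival coins that satisfy it. Put $\kappa=\bar m(T+1)/M\le37/k^3$.

The deployed episode shares a block with probability at most $\kappa$. The expected number of cycles among training episodes is at most

$$\sum_{h\ge2}\bar m^h\,((T+1)M)^h\,M^{-2h}=\sum_{h\ge2}\kappa^h=o(1).$$

Call two episodes adjacent if they share a block. A given set of $h$ episodes is connected with probability at most $h^{h-2}((T+1)/M)^{h-1}$. This follows by a union bound over spanning trees and over the layer of each edge. A component with more than $k$ episodes contains a connected set of $k+1$ episodes. The expected number of such sets is at most $\bar m\,3^{k+1}\kappa^k=o(1)$, since $\bar m\le k2^k$.

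At most $\bar N^2\bar m^{h-2}/(h-2)!$ sets of size $h$ contain two active episodes. Using $h^{h-2}/(h-2)!\le3^h$, we obtain

$$\mathbb E[\Sigma\,\mathbf 1_{\rm good}]\le\frac{\bar N^2(T+1)}{MQ^2}\sum_{h\ge2}3^h(8k)^{2h}\kappa^{h-2}=O\Big(\frac{k^5\bar N^2}{MQ^2}\Big)=O\Big(\frac{k^{29}N^2X}{LS^2}\Big).$$

By (1), $N^2X\le N^2(m+n)+N^2L\le2S^2L/\log^{30}S$. The right side is therefore $o(1)$. ∎

### A.5 The Information in One Component

Call an error sequence *regular* if $|e|\le k$ for a source episode, or if $|e|\ge3k$ for a target episode. The *reference* sequence is $0^T$ for a source episode and $1^T$ for a target episode.

Fix a good $\omega$ and a component $C$ of training episodes, with $|C|=h$. Fix an error sequence for each of its episodes, equal to zero for inactive ones. Fix also a set $B$ of its episodes whose sequences are regular.

Let $P^C_e$ be the joint law of all positions in $C$ and of the outputs in $B$, when the label chains are run to the end with these sequences. Let $P^C_{\rm ref}$ be the same law with the reference sequences. Every episode in $B$ has the same value of $\chi$ under both laws. Here we use that target training episodes occur only with Chain II.

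**Lemma A.3.**

(a) If $C$ has at most one active episode, then $P^C_e=P^C_{\rm ref}$.

(b) In all cases $P^C_{\rm ref}$ has full support, and $|P^C_e/P^C_{\rm ref}-1|\le\eta_h$ pointwise.

*Proof.* The *pattern* records which visitors of each block share a slot. Given all slots and outputs, the classes of the pattern receive uniformly random distinct positions in each block. It therefore suffices to compare the joint laws of the pattern and the outputs.

*(a)* By inclusion–exclusion, it suffices to treat events that prescribe some slot equalities and the outputs in $B$, and that prescribe no inequalities. The prescribed equalities connect the episodes into *clusters*. Slot paths of different episodes are independent, so the probability factors over clusters.

Only the cluster of the active episode can depend on $e$. If it is a singleton, its factor is either 1 or determined by $\chi$, and so does not change.

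Otherwise, choose a spanning tree of its prescribed equalities, rooted at the active episode. Since $C$ is a tree, any cycle of equalities lies within one block. The remaining equalities thus follow by transitivity. All other episodes of the cluster are error-free. Either all episodes of the cluster are decoys, which contributes a term independent of $e$, or none is. We treat the second case for each chain.

*Chain I.* All episodes of the cluster have the same $\tau$, and all its outputs in $B$ equal $+1$. Given the common $\tau$, each tree edge at a layer before $\tau$ contributes a factor $1/Q$. The edges at layers $t\ge\tau$ split the cluster into groups, which contribute independent factors.

Let the root's group have $d$ other members. If $d=0$, its factor is 1. If $d\ge1$, its members must share a type, because error-free episodes are never dead. Its factor is then

$$\sum_iu_i(1-e_\tau\beta_i)\Big(\frac{u_i}{Qq_i}\Big)^d=\frac1{(QU)^d}\sum_iu_i(1-e_\tau\beta_i)\,i^{4d}.$$

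Since $d\le k-1$, this does not depend on $e$, by (2).

*Chain II.* In an error-free episode, $(\tau,b,c,f)$ is uniform at every layer. Such an episode therefore occupies any specified slot of type $i$ with probability $\lambda i^4$, where $\lambda=1/(24kTQU)$. Given that it does, its type is $i$. The conditional law of its $(\tau,b)$-path depends only on the values of $\tau$ and $b$ at that slot.

Let the cluster have $d\ge1$ episodes besides the root, and expose them from the root outward. Given the root's slot path, of type $i$, the event has probability $(\lambda i^4)^d\,\Phi$. Here $\Phi$ is a function of the root's $(\tau,b)$-path alone, and this function does not depend on $i$ or $e$.

In that path, $\tau$ and the initial $b$ are independent and uniform. Given them, the redrawn $b$ has mean $-e_\tau\beta_i\varphi(e_1+\dots+e_{\tau-1})$. Hence $\mathbb E[\Phi\mid i]=\Phi_0+\beta_i\Phi_1(e)$, where $\Phi_0$ depends on neither $i$ nor $e$, and $\Phi_1(e)$ does not depend on $i$. The contribution is

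$$\frac{\lambda^d}2\sum_iu_i\,i^{4d}\big(\Phi_0+\beta_i\Phi_1(e)\big).$$

Again this does not depend on $e$, by (2).

*(b)* Delete from the pattern all equalities between non-decoys. The reduced pattern and the outputs have the same joint law under both assignments. Indeed, this law depends on the error sequences only through the values of $\chi$ on $B$.

Two episodes of $C$ share at most one block, and every non-decoy label owns at least $Q$ slots. So the deletion changes the pattern with probability at most $\binom h2/Q$ under either assignment. The two probabilities of any outcome thus differ by at most $h^2/Q$.

With probability $2^{-h}$ all episodes are decoys. Given this, specified outputs have probability at least $2^{-h}$. A block with $v\le k$ visitors realizes any specified partition with probability at least $k^{1-v}$. Since $C$ is a tree, the numbers $v-1$ sum to $h-1$ over its blocks. Every outcome therefore has probability at least $4^{-h}k^{1-h}$.

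The relative difference is at most $h^24^hk^{h-1}/Q\le\eta_h$. ∎

Both conclusions pass to marginals. For the deployed episode, the positions are independent and uniform for every error sequence, and they are independent of its output. This is because no other episode uses its bijections.

### A.6 Adaptivity and the End of the Proof

In the *reference experiment*, the label chains in context $g$ are driven by the reference sequences, whatever actions are taken. Everything else is unchanged. The whole interaction in this experiment is independent of $\theta_g$.

In either experiment, compute errors from the actions and $\theta_g$. Call an episode of context $g$ *irregular* if it passes the gate with an error sequence that is not regular. Let $\mathcal E$ be the event that no training or deployed episode is irregular.

**Lemma A.4.** We have $\Pr_{\rm ref}(\mathcal E)\ge1/2-o(1)$.

*Proof.* An irregular source episode must survive more than $k$ non-$\star$ actions. This has probability at most $2^{-k}$.

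Let $v$ be the number of non-$\star$ actions in a target episode. Its conditional slip probabilities sum to $7T/8-3v/8$, which is at least $3T/4$ when $v\le12k$. By the Azuma–Hoeffding inequality, the episode passes the gate with $v\le12k$ with probability at most $\exp(-T/32)\le2^{-k}$.

Now condition on the interaction and suppose that $v>12k$. In case (ii), $|e|$ is Binomial$(v,1/2)$. Hence $|e|<3k$ has probability at most $\exp(-v/8)\le2^{-k}$. In case (i) the only target episode is the deployed one, and at least one of the two keys gives it more than $6k$ errors.

A union bound finishes the proof, since $(m+n+1)2^{-k}\le1/S$. ∎

**Lemma A.5.** We have $|\Pr_{\rm real}(\mathcal E)-\Pr_{\rm ref}(\mathcal E)|=o(1)$.

*Proof.* Fix $\theta_g$ and a good $\omega$. Stop the interaction just before it shows the output of an irregular episode or of the deployed episode. Let $o$ be the list of positions and outputs shown in context $g$ until then.

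The list $o$ determines all actions and determines whether $\mathcal E$ holds. It also determines the errors received by the labels, which we complete with zeros to a table $e(o)$. Every output in $o$ belongs to an episode with a regular sequence.

Each action is a function of earlier entries of $o$, and each position depends only on errors already received. So the real experiment produces $o$ exactly when the chains driven by the *fixed* table $e(o)$ show the values listed in $o$. Different components use independent randomness. Writing $o_C$ for the entries from $C$, we get

$$\Pr\nolimits_{\rm real}(o)=\prod_CP^C_{e(o)}(o_C),\qquad\Pr\nolimits_{\rm ref}(o)=\prod_CP^C_{\rm ref}(o_C).\tag{5}$$

Let $Z_C=P^C_{e(o)}(o_C)/P^C_{\rm ref}(o_C)$. By Section A.5, $Z_C=1$ unless $C$ has at least two active episodes, and always $|Z_C-1|\le\eta_{|C|}$. We claim that

$$\mathbb E_{\rm real}\ln Z_C\le2\eta_{|C|}^2.$$

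If $\eta_{|C|}\ge1/2$, this follows from $\ln Z_C\le\eta_{|C|}$.

Otherwise $Z_C>1/2$ everywhere. Then $\Pr_{\rm real}(o)/Z_C(o)$ is the law of $o$ in the experiment where only $C$ is driven by the reference sequences. Hence $\mathbb E_{\rm real}[1/Z_C]=1$, and

$$\mathbb E_{\rm real}\ln Z_C=\mathbb E_{\rm real}\Big[\ln Z_C+\frac1{Z_C}-1\Big]\le\mathbb E_{\rm real}\frac{(Z_C-1)^2}{Z_C}\le2\eta_{|C|}^2.$$

The Kullback–Leibler divergence between the laws in (5) is thus at most $2\Sigma$. By Pinsker's inequality, their total variation distance is at most $\sqrt\Sigma$. Average over $\omega$ and $\theta_g$, and apply Jensen's inequality and Lemma A.2. ∎

*Proof of Theorem 4.1.* Consider the real experiment with $\omega$ good. The deployed positions carry no information about the deployed labels. So, given everything shown before its last step, the deployed episode has output $+1$ with probability $\chi(|e|)$.

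By (3), its conditional expected reward is always at most $\chi(0)$. If it is not irregular, it either fails the gate or has $|e|\ge3k$, so this expected reward is at most $\chi(0)-\Delta$.

By Lemmas A.2, A.4 and A.5, its expected reward is at most $\chi(0)-\Delta/2+o(1)$. Average over $g$ and compare with (4). The expected loss under the prior is at least $\Delta/2-o(1)\ge10^{-4}$ for $S\ge S_0$. Some instance attains this bound. ∎

## B Proof of Theorem 4.2

We use two steps and pad longer horizons with steps that have no effect. There are $G=\lfloor L/2\rfloor\ge L/4$ equally likely contexts. Each has a uniform key in $\{0,1\}^2$ and independent uniform signs $\sigma_1,\dots,\sigma_M$, where $M=\lfloor(S-2)/(2G)\rfloor\ge S/(2L)$. Actions, errors, the expert and $\Pi$ are defined as in Appendix A.

There are two absorbing states, *crash* and *fall*. At each of the two steps:

- action $\star$ falls with probability $1/2$ in the source and $7/8$ in the target;
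- actions 0 and 1 fall with probability $1/2$ in the target;
- in the source, actions 0 and 1 crash with probability $1-1/W$ and otherwise behave as in the target.

A surviving first step leads to $(g,j,x)$, with $j$ uniform in $[M]$. After an error $x=-\sigma_j$, and otherwise $x$ is a fair sign. A surviving second step outputs $x\sigma_j$ after an error and a fair sign otherwise. Output $+1$ earns reward 1.

The weights take values in $\{0,1/4,1,7/4,W\}$ and do not depend on the keys or signs. Since $W\ge2$, both assumptions hold. Also $J_{\rm src}(\pi_E)=1/8$.

Fix $g$, add a deployed episode, and draw contexts, indices $j$ and survival coins in advance. Put $c=10^{-3}$ and $\nu=m/(WG)\le4c\sqrt{S/L}$. We exclude three events in context $g$.

1. A target training episode occurs. This has probability at most $n/G\le4c$.
2. A source episode has two successful survival coins. This has probability at most $m/(W^2G)\le4c$.
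3. Two episodes among the active and deployed ones have the same index. This has probability at most $(\nu^2/2+\nu)/M\le16c^2+4c$.

Their total probability is at most $0.013$.

Outside these events, an active episode receives at most one error, and its sign $\sigma_j$ affects no other episode. So the values of $x$ and of the output that it shows are independent fair signs, whatever its actions. Inactive episodes receive no errors. The training interaction is thus independent of $\theta_g$ and of the sign at the deployed index.

The deployed value of $x$ is also fair and independent of $\theta_g$, so the deployed actions are independent of $\theta_g$. The deployed output is $-1$ if both steps are errors, and is fair otherwise.

If one of its actions is $\star$, the product of its two survival probabilities and its probability of output $+1$ is at most $\frac18\cdot\frac12\cdot\frac12$. If neither is, both steps are errors with probability $1/4$, and the product is $\frac14\cdot\frac38=\frac3{32}$.

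Averaging over $g$, the expected loss is at least $\frac18-\frac3{32}-0.013>10^{-2}$. ∎

## C Proofs of the Upper Bounds and the Corollary

We use the following published result.

**Theorem C.1 ([3, Theorem 1.5]).** There is a universal constant $C_1$ with the following property. Let $p,q$ be distributions on $D$ points, let $\eta,\delta'\in(0,1)$, and suppose that

$$K_2\ge C_1\eta^{-2}\Big(D\sqrt{\ln(1/\delta')/\min\{D,K_1\}}+\ln(1/\delta')\Big).$$

Then a tester using $O(K_1+K_2)$ samples from $p$ and $O(K_2)$ samples from $q$ distinguishes $p=q$ from $d_{\rm TV}(p,q)\ge\eta$ with probability at least $1-\delta'$.

*Proof of Theorem 4.3(a).* Take $D=2S$, $\eta=\epsilon/(2H)$, $\delta'=\exp(-\Lambda)$ and

$$K_1=\min\big\{2S,\ \lceil(AWS\sqrt\Lambda/\eta^2)^{2/3}\rceil\big\}.$$

Let $K_2$ be the least integer allowed by Theorem C.1, and let $\mu_t$ be the expert's source law at layer $t$.

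For each $\zeta$, a probe is kept with probability exactly $1/(AW)$. The kept probes are independent with law $\mu_t(s)\zeta(a|s)p_{\rm trg}(s'|s,a)$. By a Chernoff bound, $O(AWK_2)$ probes supply enough samples except with probability $\delta'$. The same probes serve all policies, so the total cost is $O(H(K_1+AWK_2))$. This is the stated bound.

With probability at least $1-2H|\Pi|\delta'\ge1-\delta$, all tests have enough samples and are correct. Then $\zeta^*$ passes, by Assumption 2.

Let $\zeta$ be any policy that passes, with target value function $V^\zeta\in[0,1]$. Put $F=r(s,s')+V^\zeta(s')$. Telescoping gives

$$J_{\rm src}(\pi_E)-J_{\rm trg}(\zeta)=\sum_{t<H}\Big(\mathbb E_{\mu_t,\pi_E,p_{\rm src}}F-\mathbb E_{\mu_t,\zeta,p_{\rm trg}}F\Big).$$

Each term compares the means of a $[0,2]$-valued function of the mark under two laws at distance less than $\eta$. The sum is at most $2H\eta=\epsilon$. ∎

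*Proof of Theorem 4.3(b).* Put $\eta=\epsilon/(5H)$. Let $\mathcal K$ contain the nonterminal states whose empirical frequency is at least $\eta/(2S)$. Take two batches of $O(S\eta^{-3}\ln(2SH/\delta))$ expert episodes. By Chernoff and Hoeffding bounds, with probability at least $1-\delta/2$:

- $\mathcal K$ contains every nonterminal state of expert probability at least $\eta/S$, and none of probability below $\eta/(4S)$;
- $\|\hat V-V\|_\infty\le\eta$.

The expert leaves $\mathcal K$ before the last layer with probability at most $H\eta$. Hence $\mathbb EV(s_0)\ge J_{\rm src}(\pi_E)-H\eta$.

At every nonterminal state $s$,

$$\mathbb E_{\zeta^*,p_{\rm trg}}[r(s,s')+V(s')\mid s]\ge V(s).$$

On $\mathcal K$ this is an equality by Assumption 2, and outside $\mathcal K$ the right side is zero.

The estimator in step 3 of Algorithm 2 lies in $[0,2A]$ and has second moment at most $4A$. By Bernstein's inequality, $O(A\Lambda/\eta^2)$ fresh target episodes per layer make all estimates $\eta$-accurate, with probability at least $1-\delta/2$.

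Comparing the chosen rule with that of $\zeta^*$ gives, under $\hat\zeta$ in the target,

$$\mathbb E[r(s_t,s_{t+1})+V(s_{t+1})-V(s_t)]\ge-4\eta.$$

Summing over $t$ bounds the loss by $5H\eta=\epsilon$. ∎

*Proof of Corollary 4.4.* For the upper bounds, apply Theorem 4.3 with $\epsilon=\delta=10^{-5}$. Note that $W\le\sqrt{S/L}$ is equivalent to each of

$$W\sqrt{SL}\le(WS)^{2/3}L^{1/3}\qquad\text{and}\qquad(WS)^{2/3}L^{1/3}\le S.$$

Parts 1 and 3 use Algorithm 1. Part 2 uses Algorithm 1 when $\bar W=W$. Otherwise $m_0=S$, and it uses Algorithm 2.

For the lower bounds, put $x=m_0/\log^{31}S$. If $m\le x$ and $n\le x/\bar W$, then

$$m+n+L\le\frac{3S}{\log^{31}S},\qquad\Big(n+\frac mW\Big)^2(m+n)\le\frac{8x^3}{\bar W^2}=\frac{8S^2L}{\log^{93}S}.$$

So (1) holds. This proves part 2, and part 1 for $W\le\sqrt{S/L}$. Theorem 4.2 proves part 1 for larger $W$. For part 3, (1) holds whenever $m+n\le S^{2/3}L^{1/3}/\log^{31}S$. ∎

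## D Limitations

The bounds match at constant accuracy, with three actions and logarithmic horizon. We have not optimized the logarithmic factors or the dependence on $H$, $A$ and $\epsilon$. The hard instances have some zero importance weights, which the assumption of [1] permits. The imitator is shown to be optimal among all policies only in Theorem 4.1(i). For unbounded $W$ and target budgets above the range of Corollary 4.4(2), we do not know whether Theorem 4.1 is tight.
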